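\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Universal Approximation for Log-concave Distributions by Well-conditioned Affine Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Pabbaraju, Sevekari and Risteski proved that a strongly log-concave distribution on $\R^d$ with condition number $\kappa$, once padded with independent Gaussians, can be approximated to any accuracy by an affine coupling network whose Jacobian has condition number $\kappa^{O(1)}$. Their proof simulates underdamped Langevin dynamics by H\'enon-like maps.

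We give a short proof in which the network simulates no dynamics. We write down an explicit network that evaluates a transport map $T$ in one block and recovers the padding as a difference quotient of $T^{-1}$ in the next. Beyond calculus, the argument uses only the Brascamp--Lieb variance inequality and the Weierstrass approximation theorem. It also gives more: the condition number is arbitrarily close to $\sqrt\kappa$, and $d(1+\ln\kappa)+2$ blocks suffice at every accuracy.
\end{abstract}

\section{Introduction}

A normalizing flow represents a distribution as the image of a Gaussian under an invertible map. In an affine coupling flow \citep{dinh2014,dinh2017}, this map is built from blocks that rescale and shift some coordinates by functions of the others. Such flows are universal approximators \citep{huang2020,teshima2020,koehler2021}, but the Jacobians in those constructions degenerate as the error tends to zero. This matters because the likelihood used in training involves the Jacobian.

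\citet{lee2021} showed that the degeneracy can be avoided when the target is strongly log-concave, has a bounded log-Hessian, and is padded with Gaussians. They transport the target by a deterministic form of underdamped Langevin dynamics, and then make the network follow that transport. Each short time interval is replaced by a perturbed system of oscillators, in the manner of \citet{turaev2003}. The perturbation exists by a rank computation for a large system of trigonometric integrals. The oscillators are then discretized, and all errors are propagated together with their derivatives. The theorem itself concerns only the final map, which suggests the following.

\paragraph{Question:} \emph{Can a well-conditioned network be written down directly from a well-conditioned transport map?}

\medskip
It can. For a smooth diffeomorphism $T$ of $\R^d$ and a small $\delta>0$, consider
\begin{equation}\label{e:main}
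f_\delta(x,v)=\Big(y,\ \frac{v-T^{-1}(y)}{\delta}\Big),
\qquad\text{where}\quad y=T(v)+\delta\,DT(v)\,x .
\end{equation}
As $\delta\to0$, this map and its Jacobian converge to those of $(x,v)\mapsto(T(v),-x)$. If $T$ sends the Gaussian to the target, the limit sends the Gaussian to the padded target. Apart from the multiplication of $x$ by the matrix $DT(v)$, formula \eqref{e:main} consists of two affine coupling blocks, and further blocks perform that multiplication one row at a time. Section~\ref{s:proof} gives the complete proof, including the construction of $T$.

\section{Overview of results}

\subsection{Notation}

Norms are Euclidean for vectors and spectral for matrices, and \emph{smooth} means $C^\infty$. We write $Df$ for the Jacobian of $f$ and $D_wf=(Df)w$. The standard Gaussian $\mathcal N(0,I_m)$ is denoted by $\gamma_m$. For a distribution $\mu$, we write $f_\#\mu$ for its pushforward under $f$, and $\mu|_\cC$ for $\mu$ conditioned on the set $\cC$. The Wasserstein distance $W_1(\mu,\nu)$ is the infimum of $\E\|X-Y\|$ over couplings of $X\sim\mu$ and $Y\sim\nu$.

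We use the architecture of \citet[Definition 1]{lee2021}.

\begin{definition}
Let $S$ be a set of coordinates of $\R^m$ and let $\odot$ be the entrywise product. The \emph{affine coupling block} with non-linearities $s$ (the scale) and $t$ (the shift) is
\[
(z_S,z_{S^c})\mapsto\big(z_S,\ z_{S^c}\odot s(z_S)+t(z_S)\big).
\]
An \emph{affine coupling network} is a composition of finitely many blocks, each with its own $S,s,t$.
\end{definition}

All our blocks have smooth non-linearities and everywhere positive scales. They are therefore diffeomorphisms of the whole space.

\subsection{Main result}

\begin{theorem}\label{t:main}
Let $p\propto e^{-U}$ be a density on $\R^d$ with $U\in C^2$ and $I\preceq\nabla^2U\preceq\kappa I$, and let $p_0=p\times\gamma_d$. Let $\epsilon\in(0,1)$. For every sufficiently large closed ball $\cC\subset\R^{2d}$ centered at the origin, there is an invertible affine coupling network $f:\R^{2d}\to\R^{2d}$ with polynomial non-linearities such that
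\[
W_1\big(f_\#(\gamma_{2d}|_\cC),\,p_0\big)\le\epsilon
\]
and, for all $(x,v)\in\cC$ and all unit vectors $w$,
\[
\frac{1-\epsilon}{\sqrt\kappa}\le\|D_wf(x,v)\|\le1+\epsilon .
\]
The network has at most $d(1+\ln\kappa)+2$ blocks.
\end{theorem}

\begin{remark}
Theorem 1 of \citet{lee2021} has the same hypotheses. It asserts the same approximation for some compact set $\cC$, with $A(\kappa)\le\|D_wf\|\le B(\kappa)$ on $\cC$ for constants of size $\kappa^{O(1)}$. Since one may always decrease $\epsilon$ to at most $1/2$, it follows with $A=1/(2\sqrt\kappa)$ and $B=3/2$.
\end{remark}

\begin{remark}
The bound on the condition number in \citet[Lemma 1]{lee2021} is at least $\kappa^2$, while ours tends to $\sqrt\kappa$ as $\epsilon\to0$. The number of blocks in their construction grows with the accuracy, while ours does not. We do not bound the degrees of the polynomials.
\end{remark}

\begin{remark}
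Both theorems bound the Jacobian of the whole network, and make no claim about single blocks or partial compositions. Indeed, \eqref{e:main} uses the scales $\delta$ and $1/\delta$. Appendix~\ref{s:app} shows that, at a cost in depth, every block can also be made close to the identity and made to use the fixed partition into $x$ and $v$. The proof of Theorem~\ref{t:main} does not need this.
\end{remark}

\section{Preliminaries}

We rely on two classical facts.

\subsection{Covariance bounds}

\begin{fact}\label{f:cov}
Let $Y$ have density proportional to $e^{-V}$ on $\R^d$, where $V\in C^2$ and $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$. Then $\beta^{-1}I\preceq\Cov(Y)\preceq\alpha^{-1}I$.
\end{fact}

The upper bound is the inequality $\Var g(Y)\le\E\langle\nabla g,(\nabla^2V)^{-1}\nabla g\rangle(Y)$ of \citet[Theorem 4.1]{bl1976}, applied to linear $g$. The lower bound is the Cram\'er--Rao inequality. For a unit vector $w$, integration by parts gives $\E[\langle w,Y-\E Y\rangle\,\partial_wV(Y)]=1$ and $\E[(\partial_wV(Y))^2]=\E[\partial_w^2V(Y)]\le\beta$. Cauchy--Schwarz then gives $\Var\langle w,Y\rangle\ge1/\beta$.

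\subsection{Polynomial approximation}

We say that $g_j\to g$ \emph{locally in $C^1$} if $g_j\to g$ and $Dg_j\to Dg$ uniformly on every compact set. If also $h_j\to h$ locally in $C^1$, then $g_j\circ h_j\to g\circ h$ locally in $C^1$. This follows from the chain rule, because the $h_j$ send a given compact set into a common compact set, on which $g$ and $Dg$ are uniformly continuous.

\begin{fact}[Weierstrass]\label{f:poly}
Every smooth function on $\R^m$ is the limit, locally in $C^1$, of a sequence of polynomials.
\end{fact}

See, for example, \citet[Section 1.6]{narasimhan}.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

\subsection{Overview of strategy}

Call a smooth function $M:\R^d\to\R^{d\times d}$ \emph{near-identity} if $\|M(z)-I\|\le1/2$ for all $z$. We first construct a well-conditioned map $T$ that sends $\gamma_d$ close to $p$, and whose Jacobian is a pointwise product of near-identity functions (Lemma~\ref{l:transport}). Multiplying by one such factor takes $d$ blocks (Lemma~\ref{l:rows}). Hence \eqref{e:main} is a network, and it approximates $(T(v),-x)$ locally in $C^1$ (Lemma~\ref{l:network}).

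\subsection{Gaussian interpolation is well-conditioned}

The map below is the heat flow map of \citet{km2012}, stopped shortly before it reaches $p$. The bounds in (ii) are known (see Section~\ref{s:related}), and we prove them here along with (iii).

\begin{lemma}\label{l:transport}
Let $p$ be as in Theorem~\ref{t:main} and let $n=1+\lfloor\ln\kappa\rfloor$. For every $\eta>0$ there is a smooth diffeomorphism $T$ of $\R^d$ such that
\begin{enumerate}
\item[(i)] $W_1(T_\#\gamma_d,p)\le\eta$;
\item[(ii)] for all $z$, the singular values of $DT(z)$ lie in $[\kappa^{-1/2},1]$;
\item[(iii)] $DT(z)=M_n(z)\cdots M_1(z)$ for near-identity functions $M_1,\dots,M_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent $Y\sim p$ and $Z\sim\gamma_d$. For $0\le t<1$, let $X_t=tY+\sqrt{1-t^2}\,Z$, and let $q_t$ be its density. Since $\dot X_t=(Y-tX_t)/(1-t^2)$, the mean velocity at $z$ is
\[
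b_t(z):=\E[\dot X_t\mid X_t=z]=\frac{m_t(z)-tz}{1-t^2},
\qquad m_t(z):=\E[Y\mid X_t=z].
\]
The functions $q_t>0$ and $q_tm_t$ are integrals of a Gaussian kernel against $p(y)$ and $y\,p(y)$. As $p$ has all moments, they are smooth in $(t,z)$, and hence so is $b_t$.

\emph{The velocity field.} Given $X_t=z$, the density of $Y$ is proportional to
\[
\exp\Big(-U(y)-\frac{t^2\|y\|^2}{2(1-t^2)}+\frac{t\langle z,y\rangle}{1-t^2}\Big).
\]
Differentiating its mean in $z$ gives $Dm_t(z)=\frac{t}{1-t^2}\Cov(Y\mid X_t=z)$. Put $k_t=\kappa-(\kappa-1)t^2$. The negative log-Hessian of this density lies between $\frac1{1-t^2}I$ and $\frac{k_t}{1-t^2}I$, so Fact~\ref{f:cov} gives $\frac t{k_t}I\preceq Dm_t\preceq tI$. Thus $Db_t$ is symmetric and, since $k_t-1=(\kappa-1)(1-t^2)$,
\begin{equation}\label{e:Db}
-\lambda(t)I\preceq Db_t\preceq0,
\qquad\text{where}\quad
\lambda(t)=\frac{(\kappa-1)t}{k_t}=-\frac12\frac{d}{dt}\ln k_t .
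\end{equation}
Note that $0\le\lambda\le\kappa-1$ and $\int_0^1\lambda=\frac12\ln\kappa$.

\emph{The flow.} By \eqref{e:Db}, $b_t$ is Lipschitz in $z$, uniformly in $t$. So the equation $\dot T_t=b_t\circ T_t$ with $T_0=\mathrm{id}$ defines smooth diffeomorphisms $T_t$ for $0\le t<1$. Their Jacobians $J_t=DT_t$ satisfy $\dot J_t=Db_t(T_t)J_t$. For smooth compactly supported $\psi$,
\[
\frac{d}{dt}\E\,\psi(X_t)=\E\langle\nabla\psi(X_t),\dot X_t\rangle=\E\langle\nabla\psi(X_t),b_t(X_t)\rangle ,
\]
which means that $\partial_tq_t+\nabla\cdot(q_tb_t)=0$. Liouville's formula for $\det J_t$ now gives
\[
\frac{d}{dt}\big[q_t(T_t)\det J_t\big]=\big(\partial_tq_t+\nabla\cdot(q_tb_t)\big)(T_t)\,\det J_t=0 .
\]
Hence $q_t(T_t)\det J_t=q_0$, that is, $T_t$ pushes $\gamma_d$ to the law of $X_t$. Choose $\tau<1$ so close to $1$ that $\E\|X_\tau-Y\|\le\eta$, and set $T=T_\tau$. This gives (i).

\emph{The Jacobian.} Fix $z$, a time $r$ and a unit vector $w$. For $t\ge r$, let $u_t=J_t(z)J_r(z)^{-1}w$. Then $u_r=w$ and $\dot u_t=Db_t(T_t(z))u_t$. By \eqref{e:Db}, we have $-\lambda(t)\le\frac{d}{dt}\ln\|u_t\|\le0$ and $\|\dot u_t\|\le\lambda(t)\|u_t\|$. Integrating these in turn,
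\[
\exp\Big(-\int_r^t\lambda\Big)\le\|u_t\|\le1
\qquad\text{and}\qquad
\|u_t-w\|\le\int_r^t\lambda .
\]
The first estimate, with $r=0$ and $t=\tau$, gives (ii). Since $\int_0^\tau\lambda\le n/2$, we can choose $0=t_0\le\dots\le t_n=\tau$ so that $\lambda$ has integral at most $1/2$ over each $[t_{j-1},t_j]$. The second estimate then gives (iii) with $M_j=J_{t_j}J_{t_{j-1}}^{-1}$.
\end{proof}

\subsection{Approximating the transport by affine coupling blocks}

\begin{lemma}\label{l:rows}
If $M$ is near-identity, then $(x,v)\mapsto(M(v)x,v)$ is a composition of $d$ affine coupling blocks with smooth non-linearities and positive scales.
\end{lemma}

\begin{proof}
Let $N_k(v)$ take its first $k$ rows from $M(v)$ and its other rows from $I$. Then $\|N_k-I\|\le1/2$, so the segment from $I$ to $N_k$ consists of invertible matrices, and $\det N_k>0$. Set $E_k=N_kN_{k-1}^{-1}$, a smooth function of $v$. Since $N_0=I$ and $N_d=M$, we have $M=E_d\cdots E_1$.

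The matrices $N_k$ and $N_{k-1}$ agree outside row $k$, so $E_k$ agrees with $I$ outside row $k$. In particular $(E_k)_{kk}=\det E_k>0$. The map $(x,v)\mapsto(E_k(v)x,v)$ is therefore the block that keeps all coordinates but $x_k$, and updates
\[
x_k\ \leftarrow\ (E_k(v))_{kk}\,x_k+\sum_{j\ne k}(E_k(v))_{kj}\,x_j . \qedhere
\]
\end{proof}

\begin{lemma}\label{l:network}
Let $T$ be a smooth diffeomorphism of $\R^d$ whose Jacobian is a pointwise product of $n$ near-identity functions, and let $F(x,v)=(T(v),-x)$. For every compact $\cC\subset\R^{2d}$ and $\eta>0$, there is an invertible network $f$ of $nd+2$ blocks, with polynomial non-linearities, such that $\|f-F\|\le\eta$ and $\|Df-DF\|\le\eta$ on $\cC$.
\end{lemma}

\begin{proof}
For $\delta>0$, the map $f_\delta$ in \eqref{e:main} is the composition
\[
(x,v)\ \longmapsto\ \big(DT(v)x,\ v\big)
\ \longmapsto\ \big(\underbrace{\delta\,DT(v)x+T(v)}_{y},\ v\big)
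\ \longmapsto\ \Big(y,\ \frac v\delta-\frac{T^{-1}(y)}\delta\Big).
\]
The first arrow is $nd$ blocks, by Lemma~\ref{l:rows}. The second is one block, with scale $\delta$ and shift $T(v)$. The third is one block, with scale $1/\delta$ and shift $-T^{-1}(y)/\delta$.

Write $v=T^{-1}(T(v))$ and integrate along the segment from $T(v)$ to $y$:
\[
\frac{v-T^{-1}(y)}{\delta}
=-\int_0^1D(T^{-1})\big(T(v)+\theta\delta\,DT(v)x\big)\,DT(v)\,x\;d\theta .
\]
The right side is smooth in $(\delta,x,v)$ on all of $\R\times\R^{2d}$. At $\delta=0$ it equals $-x$, because $D(T^{-1})(T(v))\,DT(v)=I$. So $f_\delta(x,v)$ extends to a jointly smooth function of $(\delta,x,v)$ with $f_0=F$. It follows that $f_\delta\to F$ locally in $C^1$ as $\delta\to0$. Fix $\delta>0$ for which $\|f_\delta-F\|$ and $\|Df_\delta-DF\|$ are at most $\eta/2$ on $\cC$.

It remains to pass to polynomials. For each entry $s>0$ of a scale and each entry $t$ of a shift in $f_\delta$, Fact~\ref{f:poly} gives polynomials $P_j\to\sqrt s$ and $Q_j\to t$ locally in $C^1$. Replace $s$ by $P_j^2+1/j$ and $t$ by $Q_j$. The new scales are positive everywhere, so the new blocks are invertible on $\R^{2d}$. As $j\to\infty$, each converges locally in $C^1$ to the block it replaces, so their composition converges locally in $C^1$ to $f_\delta$. Take $f$ to be this composition for a large $j$.
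\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $T$ from Lemma~\ref{l:transport} with $\eta=\epsilon/3$, and let $F(x,v)=(T(v),-x)$. Then $F_\#\gamma_{2d}=(T_\#\gamma_d)\times\gamma_d$, so $W_1(F_\#\gamma_{2d},p_0)\le\epsilon/3$. For a unit vector $w=(w_1,w_2)$,
\begin{equation}\label{e:DF}
\|D_wF(x,v)\|^2=\|DT(v)w_2\|^2+\|w_1\|^2\in[\kappa^{-1},1].
\end{equation}
In particular, $F$ is $1$-Lipschitz.

Let $G\sim\gamma_{2d}$, and let $\cC$ be the ball of radius $R$. Set $G'=G$ if $G\in\cC$, and otherwise draw $G'$ independently from $\gamma_{2d}|_\cC$. Then $G'\sim\gamma_{2d}|_\cC$, and for all large $R$,
\[
\E\|G-G'\|\le2\,\E\big[\|G\|\,\mathbf 1_{\|G\|>R}\big]\le\epsilon/3 .
\]
For any such $R$, take $f$ from Lemma~\ref{l:network} with $\eta=\epsilon/(3\sqrt\kappa)$. It has $nd+2\le d(1+\ln\kappa)+2$ blocks, and the bounds on $\|D_wf\|$ over $\cC$ follow from \eqref{e:DF}. Finally,
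\[
W_1\big(f_\#(\gamma_{2d}|_\cC),p_0\big)
\le\E\|f(G')-F(G')\|+\E\|F(G')-F(G)\|+W_1(F_\#\gamma_{2d},p_0)\le\epsilon . \qedhere
\]
\end{proof}

\section{Related Work}\label{s:related}

Apart from the improved constants and the bound on depth, Theorem~\ref{t:main} is due to \citet{lee2021}, and theirs is the only earlier proof we know. We keep their outline: bound the Jacobian of a transport, approximate the transport in $C^1$, and truncate the Gaussian. The truncation coupling above is also theirs. Lemmas~\ref{l:rows} and~\ref{l:network} replace their H\'enon-like systems, rank computation, perturbation estimates and Euler analysis. Since our flow starts exactly at the Gaussian, we also need neither a convergence theorem for underdamped Langevin dynamics nor Talagrand's inequality.

The construction closest to \eqref{e:main} is that of \citet{koehler2021}. With zero padding, they implement a transport $T$ by
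\[
(x,0)\mapsto(x,T(x))\mapsto(T(x),T(x))\mapsto(T(x),0),
\]
using $T^{-1}$ to erase the input. Without padding, they store half of the variables at a small scale next to a lattice point and magnify them later, which gives an ill-conditioned network. We borrow both the erasure and the small scale. The step that appears to be new is the prior multiplication by $DT(v)$. Without it, the padding would come out as $-DT(v)^{-1}x$, which has the wrong law and a Jacobian involving second derivatives of $T$.

\citet{teshima2020}, \citet{lyu2022} and \citet{ishikawa2022} factor diffeomorphisms into maps close to the identity, and these into maps that change one coordinate. Lemma~\ref{l:transport}(iii) and Lemma~\ref{l:rows} apply this idea to matrices, where it amounts to Gaussian elimination. \citet{lyu2022} obtain $C^k$ approximation by affine couplings with a padding coordinate that is set to zero at the input and dropped at the output. That statement does not control the full Jacobian. \citet{draxler2024} prove a universality theorem in which each block is bi-Lipschitz, without a bound on the composition that is uniform in the accuracy. \citet{iske2026} study the expressivity of bi-Lipschitz flows through score-based diffusions.

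Dimension-free Lipschitz transport to strongly log-concave measures goes back to \citet{caffarelli2000}. For the heat flow map, the upper bound in Lemma~\ref{l:transport}(ii) is due to \citet{km2012}, and the lower bound to \citet[Theorem 3]{ms2022}. Our proof of these bounds follows \citet{dai2023} and \citet{gao2023} in working on a unit time interval and using the two halves of Fact~\ref{f:cov}. The same pair of inequalities appears in the proof of Caffarelli's theorem by \citet{chewi2023}. Defining a flow by the mean velocity of an interpolation is the method of \citet{albergo2023}.

\section{Conclusion}

Well-conditioned approximation with Gaussian padding follows from a bi-Lipschitz transport and one difference quotient. Log-concavity is used only in Lemma~\ref{l:transport}, so the same network serves any target that has a transport with analogous properties. Our argument leaves open whether the depth can stay independent of $\epsilon$ when every partial composition must be well-conditioned too.

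\appendix

\section{Restricting the blocks}\label{s:app}

The blocks built by \citet{lee2021} are small Euler steps that update $x$ given $v$, or $v$ given $x$. Their theorem requires neither feature, but both can be added to our construction. We rewrite the smooth network $f_\delta$ exactly, by the two steps below in order, and then pass to polynomials as in Lemma~\ref{l:network}.

\subsection{A fixed partition}

Call a block \emph{split} if it updates $x$ given $v$, or $v$ given $x$. The last two blocks of $f_\delta$ are split. Write $L_M(x,v)=(M(v)x,v)$, so that $L_M\circ L_N=L_{MN}$. We show that each block $L_{E_k}$ from Lemma~\ref{l:rows} is a composition of $17$ split blocks. (For constant matrices, a general result of this kind is in \citealp{koehler2021}.)

Let $\Delta(v)$ be smooth, diagonal and positive, so that $L_\Delta$ is a split block. Let $P$ be a constant invertible matrix. By the standard three-shear identity, the updates $x\leftarrow x+Pv$, $v\leftarrow v-P^{-1}x$, $x\leftarrow x+Pv$ compose to $Q(x,v)=(Pv,-P^{-1}x)$. Hence $L_{P\Delta P^{-1}}$ takes seven split blocks:
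\[
(x,v)\ \overset{Q^{-1}}{\longmapsto}\ (-Pv,\ P^{-1}x)
\ \longmapsto\ (-Pv,\ \Delta(v)P^{-1}x)
\ \overset{Q}{\longmapsto}\ (P\Delta(v)P^{-1}x,\ v).
\]
The middle arrow is a split block because $v$ is a function of the first component.

For vectors $a$ with $a_k=0$, put $H(a)=I+e_ka^\top$, so that $H(a)H(a')=H(a+a')$. Take $u=\sum_{j\ne k}e_j$ and $P=H(u)$. If $\Delta_{kk}=1$, then
\[
\Delta^{-1}\,(P\Delta P^{-1})=H(\Delta u)H(-u)=H(\Delta u-u),
\]
so multiplication by this matrix, or by its inverse, takes eight split blocks. Given a smooth $a(v)$ with $a_k=0$, choose the positive entries $\Delta_{jj}=1+a_j+a_j^2$ and $\Delta'_{jj}=1+a_j^2$. Then $H(a)=H(\Delta u-u)\,H(\Delta'u-u)^{-1}$, so $L_{H(a)}$ takes sixteen split blocks. Finally, $E_k$ is a positive diagonal matrix times some $H(a)$, which accounts for one more. Theorem~\ref{t:main} therefore holds with at most $17d(1+\ln\kappa)+2$ split blocks.

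\subsection{Blocks close to the identity}

A block with smooth non-linearities $s>0$ and $t$ is the $N$-th iterate of the block with the same partition and with
\[
s_N=s^{1/N},\qquad t_N=\frac{t}{\sum_{j=0}^{N-1}s^{j/N}}\qquad\text{(entrywise)}.
\]
On a compact set, $s_N-1$, $t_N$ and their first derivatives are $O(1/N)$. So this block tends to the identity locally in $C^1$. During the $N$ iterations each updated coordinate moves monotonically from its initial to its final value, since it is iterated under a fixed increasing map. All intermediate points arising from inputs in $\cC$ thus lie in a compact set independent of $N$.

Subdivide every block in this way with $N$ large, and then approximate by polynomials closely enough. Every block of the resulting network is as close to the identity in $C^1$ as we wish, on the inputs it receives from $\cC$. All conclusions of Theorem~\ref{t:main} persist except the bound on the number of blocks.

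\end{document}
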